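# An exact noisy copy of a hidden network from one Gaussian observation, under common structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous population, each subject is observed once and its network is hidden. We show that, under common structures, the observation can be converted into a noisy copy of that network. Suppose that all networks lie in a known graph of maximum degree $d$, and that each entry of the precision matrix and mean vector belongs to a known list of at most $q$ values. Suppose also that precision entries are bounded by $B$ and edges have strength at least $\kappa$. We construct a randomized transformation that takes one Gaussian vector and returns its network, with every edge indicator flipped independently with probability exactly $(1-\eta)/2$. Here $\eta=\{\kappa/(2B)\}^{C^d}$ and $C$ depends only on $q$, so the noise level does not depend on the dimension, the number of subgroups, or the condition number. The exponent must grow exponentially with $d$, and no exact conversion exists when edge weights range over an interval. If spectra and means are bounded and each node has a bounded number of regression rules, none of them rare, then the graph and the lists can be learned column by column from unlabeled data. For $K$ such subgroups of comparable size, with the structural constants fixed, all networks are recovered in polynomial time from $K^{O(1)}\ln p$ observations. No initialization is needed, and two networks may differ in a single edge.

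*AMS 2020 subject classifications:* primary 62H22; secondary 62B15, 62H30

*Keywords:* Comparison of experiments; Gaussian graphical models; Heterogeneity analysis; Network estimation

## 1. Introduction

Dependence among high-dimensional variables, such as gene expressions, is commonly described by a Gaussian graphical model, whose edges are the nonzero off-diagonal entries of the precision matrix. For a homogeneous sample, the network can be estimated by penalized likelihood [9] or by one sparse regression per node [18]. When the sample consists of known subgroups, joint estimation can exploit the edges and edge weights that they share [6].

Subgroup labels are often missing, which has led to penalized Gaussian mixtures [10,11,21]. Qin, Hu, Ma and Wu [20] proposed a column-by-column version that encourages common structures. Their theory allows the dimension $p$ to grow exponentially in a power of the sample size $n$, and the number of subgroups $K$ to grow as a power of $n$. It shows that a consistent local maximizer exists, under regularity conditions on a working mixture of regressions. It does not show that this maximizer can be found, or how much unlabeled data reveal about many overlapping networks.

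General mixture theory does not answer these questions. A logarithmic dependence on $p$ is known for two components [12], but unrestricted Gaussian mixtures require a sample size exponential in $K$ [19]. For discrete graphical models with a sparse union graph, a polynomial dependence on $K$ is obtained in [1] under rank conditions that require more states per variable than components.

The problem is better understood when each subject supplies a network whose edges are recorded with independent errors. Networks and subgraph densities can then be estimated directly [5,14], and $K$ hidden networks can be recovered in time polynomial in $K$ [7]. Gaussian data look quite different. A subject supplies only $p$ numbers, which may be fewer than the number of edges, and each number is affected by the whole network.

In this study, we show that common structures reduce the Gaussian problem exactly to the noisy network problem. The structure needed is a union graph of bounded degree, together with a bounded number of possible values for each parameter. For bounded precision entries and edges of a minimal strength, one observation can then be transformed into a copy of its own network with independent errors at a known rate that does not depend on $p$. In the language of [3], the Gaussian experiment dominates a product of binary symmetric channels. We are not aware of an earlier result of this kind. We also determine the order of growth of the exponent in the best noise level, show how to learn the common structure from unlabeled data, and deduce network recovery with a sample size polynomial in $K$ and logarithmic in $p$.

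Several tools come from elsewhere. Removing Gaussian components by successive operators follows [15]. Operators that multiply each component by a hidden sign are used for product noise in [7,17], and signed kernels are used for reductions between statistical models in [16]. Our positivity proof is the inductive argument for polymer models [8,13], and our sampler uses Taylor truncation in a zero-free disc [2]. The main new ingredient is an exact, local and uniformly bounded operator that reads one edge of a Gaussian density.

## 2. Methods

Consider $n$ independent subjects. Subject $i$ has a hidden parameter $(\boldsymbol\mu_i,\boldsymbol\Omega_i)$ drawn from a population, and we observe
$$\boldsymbol x_i\mid(\boldsymbol\mu_i,\boldsymbol\Omega_i)\sim\mathcal N_p(\boldsymbol\mu_i,\boldsymbol\Omega_i^{-1}).\tag{1}$$
A population with $K$ subgroups takes $K$ parameter values with probabilities $\pi_1,\dots,\pi_K$. For a generic parameter, write $\boldsymbol\Omega=(\omega_{j\ell})$ and $\boldsymbol h=\boldsymbol\Omega\boldsymbol\mu$, and let $f$ be the density. The *rule* at node $j$ is the pair formed by the $j$th column of $\boldsymbol\Omega$ and $h_j$. It is equivalent to the slopes, intercept and noise variance in the regression of $x_j$ on the other variables.

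Common structure is described by a *template* with parameters $d\ge1$, $q\ge2$ and $0<\kappa\le B$. A template consists of:

- a graph $G$ on $\{1,\dots,p\}$ of maximum degree at most $d$, identified with its edge set;
- lists $\mathcal W_{j\ell}=\mathcal W_{\ell j}\subset[-B,B]$ of at most $q$ numbers, for $j=\ell$ or $\{j,\ell\}\in G$, whose nonzero members have modulus at least $\kappa$ when $j\ne\ell$;
- lists $\mathcal H_j\subset\mathbb R$ of at most $q^{2d+2}$ numbers.

A Gaussian density *conforms* if its network lies in $G$, $\omega_{j\ell}\in\mathcal W_{j\ell}$, and $h_j\in\mathcal H_j$. If each $\mu_j$ has at most $q$ possible values, lists $\mathcal H_j$ of the stated size exist automatically. A template can contain exponentially many networks.

For $e=\{j,\ell\}$, let $z_e=1$ if $\omega_{j\ell}\neq0$ and $z_e=-1$ otherwise. An *$\eta$-noisy copy* of the network on $U\subset G$ is a random vector in $\{-1,1\}^U$ with law
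$$\Pr(\boldsymbol y)=\prod_{e\in U}\frac{1+\eta y_ez_e}{2}.\tag{2}$$

The construction starts from the identity
$$f(\boldsymbol x+t\boldsymbol v)/f(\boldsymbol x)=\exp\{t\boldsymbol v^\top(\boldsymbol h-\boldsymbol\Omega\boldsymbol x)-t^2\boldsymbol v^\top\boldsymbol\Omega\boldsymbol v/2\}.\tag{3}$$
If $\boldsymbol v$ is supported on $e$, the right-hand side involves only the rules at the two endpoints. We choose a direction $\boldsymbol v_e$ and an integer $t_0$, and take the minimum-norm solution $c_{e,t}(\boldsymbol x)$ of the finite linear system
$$\sum_{t=-t_0}^{t_0}c_{e,t}(\boldsymbol x)\,\frac{f(\boldsymbol x+t\boldsymbol v_e)}{f(\boldsymbol x)}=z_e.\tag{4}$$
There is one equation for each choice of the two rules from the lists. Define
$$(T_e\psi)(\boldsymbol x)=\sum_{t=-t_0}^{t_0}c_{e,t}(\boldsymbol x-t\boldsymbol v_e)\,\psi(\boldsymbol x-t\boldsymbol v_e).\tag{5}$$
A change of variables gives $E_f(T_e\psi)=z_eE_f\psi$ for every bounded $\psi$. Fix an order on the edges. For $S=\{e_1<\dots<e_r\}$, let $\psi_S=T_{e_1}\cdots T_{e_r}1$, and let $\psi_\emptyset=1$. Then
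$$E_f\psi_S=\prod_{e\in S}z_e.\tag{6}$$
Given $\boldsymbol x$, we draw $\boldsymbol y$ from
$$\mathcal M_U(\boldsymbol y\mid\boldsymbol x)=2^{-|U|}\sum_{S\subset U}\psi_S(\boldsymbol x)\prod_{e\in S}(\eta y_e).\tag{7}$$

By (6), the expectation of (7) is (2). Two things have to be proved. First, (4) must have a solution that is bounded uniformly in $\boldsymbol x$, although its equations can be nearly dependent and its entries are unbounded. Second, the $2^{|U|}$ signed terms in (7) must have a nonnegative sum for a value of $\eta$ that does not shrink with $|U|$.

An unknown template is estimated column by column. Suppose that at most $Q$ rules occur at node $j$. For $\theta=(\boldsymbol\omega,h)$ with $\|\boldsymbol\omega\|_\infty\le B$ and $|h|\le(d+1)B^2$, put
$$\lambda_\theta(\boldsymbol x)=\boldsymbol\omega^\top\boldsymbol x-h,\qquad\mathcal L_\theta u=\lambda_\theta u-\partial_ju.$$
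A *candidate* is a $Q$-tuple of such rules whose vectors $\boldsymbol\omega$ vanish outside a common set of at most $d+1$ nodes. For candidates $\Theta$ and $\Theta'$ with concatenation $(\theta_1,\dots,\theta_{2Q})$, let
$$\mathcal L_{\Theta,\Theta'}=\mathcal L_{\theta_1}\mathcal L_{\theta_2}^{2}\mathcal L_{\theta_3}^{4}\cdots\mathcal L_{\theta_{2Q}}^{2^{2Q-1}}.\tag{8}$$
If $\Theta$ contains all rules that occur at node $j$, then $E(\mathcal L_{\Theta,\Theta'}u)=0$ for every polynomial $u$. Under (1), the conditional law of $x_j$ is a mixture of regressions whose weights generally depend on the other variables. The estimating equations based on (8) require no model for these weights.

### 2.1. Computation

Operations are counted in exact real arithmetic, including exponentials and comparisons. The values of $\tau$, $C_0$ and the batch sizes are specified in Section 5.

1. **Template.** Let $L=4^Q$. On one part of the sample, estimate all moments of degree at most $2L$ by medians of means. At each node, restrict the candidates to a grid of mesh $\tau$. Accept $\Theta$ if the estimate of $|E(\mathcal L_{\Theta,\Theta'}u)|$ is at most $C_0\tau$ for all grid candidates $\Theta'$ and all monomials $u$ of degree at most $L$. Select an accepted $\Theta$ minimizing
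$$\max_{\Theta'\text{ accepted}}\ \max_{\theta\in\Theta}\operatorname{dist}(\theta,\Theta'),$$
where distances are in the sup-norm. For $j\le\ell$, read $\widehat{\mathcal W}_{j\ell}$ and $\widehat{\mathcal H}_j$ from the rules selected at node $j$, replacing off-diagonal values of modulus below $\kappa/2$ by zero. Let $\widehat G$ consist of the off-diagonal pairs whose lists have a nonzero member.

2. **Copies.** For each remaining subject, draw from (7) one coordinate at a time.

3. **Networks.** Given a small set $U$, apply the algorithm of [7] to batches of copies and take medians. This estimates the population law of $\boldsymbol z_U$. Retain the patterns with estimated probability above $w/2$, where $w\le\min_k\pi_k$. Start from $U=\emptyset$, scan the edges, and add $e$ whenever $U\cup\{e\}$ has more patterns than $U$. In a second scan, read each $z_e$ as a function of $\boldsymbol z_U$. Precision entries are read in a similar way, as described in the proof of Theorem 4.

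## 3. Statistical properties

Write $\operatorname{nb}(V)$ for a vertex set $V$ together with its neighbors in $G$, and TV for total variation distance. The exact conversion needs only a template. When the template is unknown, we impose the following assumptions on the population, with known constants $B\ge1$, $\kappa\in(0,1]$, $d\ge1$ and $Q\ge2$.

**Assumption 1.** The eigenvalues of $\boldsymbol\Omega$ lie in $[1/B,B]$, and $\|\boldsymbol\mu\|_\infty\le B$.

**Assumption 2.** Every nonzero off-diagonal entry of $\boldsymbol\Omega$ has modulus at least $\kappa$.

**Assumption 3.** The union $G$ of all networks has maximum degree at most $d$, and at most $Q$ distinct rules occur at each node.

Assumptions 1 and 2 are the usual boundedness and minimal signal conditions. Assumption 3 expresses the common structure. Any $K$ networks of degree at most $s_0$ satisfy it with $Q=K$ and $d=Ks_0$. When $K$ grows with $d$ and $Q$ fixed, it requires the subgroups to share parameter values as well as edges, as fused penalties encourage [6]. For example, each subgroup may combine small modules that have a few variants each.

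**Theorem 1.** *There is a constant $C$, depending only on $q$, such that the following hold for every template, every $U\subset G$, and*
$$\eta=\{\kappa/(2B)\}^{C^d}.$$

(i) *For every $\boldsymbol x\in\mathbb R^p$, $\mathcal M_U(\cdot\mid\boldsymbol x)$ is a probability distribution.*

(ii) *If $\boldsymbol x$ has a conforming density and $\boldsymbol y\sim\mathcal M_U(\cdot\mid\boldsymbol x)$, then $\boldsymbol y$ has exactly the law (2).*

(iii) *For $\xi\le1/2$, one can sample from $\mathcal M_U(\cdot\mid\boldsymbol x)$ within TV distance $\xi$ in $(|U|/\xi)^{C'}$ operations, where $C'$ depends only on $d$ and $q$.*

**Theorem 2.** (i) *Let $d\ge2$, $p=d+1$ and $\kappa\le(2p)^{-2}$. Consider the laws $\mathcal N_p\{\boldsymbol0,(\boldsymbol I+\kappa\boldsymbol A)^{-1}\}$, where $\boldsymbol A$ ranges over all adjacency matrices. If a Markov kernel produces an $\eta$-noisy copy of the network under each of these laws, then*
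$$\eta\le2\,\kappa^{\lfloor2^{d/2-1}\rfloor/\{d(d+1)\}}.$$

(ii) *Let $p=2$, $\boldsymbol\mu=\boldsymbol0$, $\omega_{11}=\omega_{22}=1$ and $\omega_{12}\in\{0\}\cup[\kappa,1/2]$, where $\kappa<1/2$. No Markov kernel produces an $\eta$-noisy copy under all these laws for any $\eta>0$.*

In the next two theorems, $\eta>0$ and $C$ depend only on $(d,Q,B,\kappa)$, and $\varepsilon,\delta\in(0,1/2]$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that each rule occurring at a node has probability at least $w$. If Step 1 uses at least $(w\varepsilon)^{-C}\ln(p/\delta)$ subjects, then the following hold with probability at least $1-\delta$.*

(i) *$\widehat G=G$.*

(ii) *For every $U\subset G$ and every parameter in the population, the estimated kernel applied to a new observation with that parameter has an output law within TV distance $\varepsilon\sqrt{|U|}$ of (2).*

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that there are $K$ subgroups with $\min_k\pi_k\ge w$, where $w$ is known and $K$ need not be. If $n\ge(w\varepsilon)^{-C}\ln(p/\delta)$, then with probability at least $1-\delta$, Steps 1–3 use at most $(np)^C$ operations and return*

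(i) *exactly the set of distinct networks, with the total proportion of each estimated within $\varepsilon$;*

(ii) *if the $K$ networks are distinct, estimates satisfying $\max_{k,j,\ell}|\hat\omega_{k,j\ell}-\omega_{k,j\ell}|\le\varepsilon$ after relabeling.*

**Theorem 5.** *Let $\kappa\le1/2$, $K=2^{r-1}$ and $p=2r$. Consider $K$ equally likely subgroups satisfying Assumptions 1–3 with $d=1$ and $Q=B=2$. A procedure that recovers the set of networks with probability at least $2/3$ in every such population needs $n\ge K^{\log_2(1/\kappa)}/3$.*

The proofs are given in Section 5. Theorem 1 is the main result. It places no lower bound on the eigenvalues of $\boldsymbol\Omega$ and no bound on the means, and distinct nonzero values in a list may be arbitrarily close. For $q=2$, $B=1$ and $\kappa\le(2d+2)^{-2}$, Theorems 1 and 2 show that the best $\eta$ valid for all templates satisfies
$$\ln(1/\eta)=e^{\Theta(d)}\ln(1/\kappa)\qquad\text{as }d\to\infty.$$
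Theorem 3 makes the conversion data-driven, and Theorem 4 applies it to the problem of [20].

**Remark 1.** With a known template, every guarantee for procedures based on $\eta$-noisy networks transfers without change to Gaussian data. This holds for any joint law of the subjects' networks, and even for one subject. For example, the variables $(1+y_e/\eta)/2$ are independent unbiased estimators of that subject's edge indicators. Their products estimate the number of copies of any fixed connected subgraph without bias. The variance is $O(p)$ for fixed template parameters, because $G$ contains $O(p)$ potential copies and each overlaps a bounded number of others.

**Remark 2.** For proportions of order $1/K$, Theorem 4 allows $K=n^b$ and $\ln p=n^a$ whenever $a+Cb<1$. Theorem 5 shows that the admissible $b$ must depend on $\kappa$. With $\kappa=1/32$, no procedure succeeds uniformly for $b>1/5$. Thus sparsity, boundedness and minimal signal alone do not support the whole range $b<1/4$ considered in [20].

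## 4. Discussion

We have shown that a Gaussian observation with a finite local template contains an exact noisy copy of its network. Subjects never have to be assigned to subgroups, which is why heavily overlapping subgroups cause no difficulty. The noise level is governed by the local quantities $d$ and $q$, and not by the number of networks in the population.

These are results about what is possible in principle. The constants are very large, numerical stability has not been studied, and we report no numerical experiments. Theorem 2 shows that a very small $\eta$ is unavoidable in the worst case, but it may be much larger for forests or graphs without short cycles. Theorem 4 does not give a polynomial dependence on $K$ when every subgroup has its own rule at a node, and we have not determined the optimal dependence on $\varepsilon$. It would also be of interest to find non-Gaussian models in which (4) has bounded local solutions, since the proof of Theorem 1 uses nothing else about the densities.

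## 5. Technical details

Constants may change from line to line. For a finite set $\mathcal A\subset\mathbb R$, let $\mathcal E(\mathcal A,N)$ be the set of functions on $\mathbb Z$ of the form
$$F(t)=\sum_{a\in\mathcal A}e^{-at^2}g_a(t),$$
where each $g_a$ is a real linear combination of at most $N$ exponentials $\beta^t$ with $\beta>0$. This set is invariant under translation, reflection, and multiplication by $c\beta^t$.

**Lemma 1.** *Let $\mathcal A,\mathcal A'\subset[-2,2]$ have at most $r$ elements each, and suppose that $|a-a'|\ge\gamma$ for all $a\in\mathcal A$ and $a'\in\mathcal A'$, where $0<\gamma\le1$. There is an integer $C$, depending only on $r$, such that for all $N\ge2$, $F\in\mathcal E(\mathcal A,N)$ and $F'\in\mathcal E(\mathcal A',N)$,*
$$|F(0)|\le(2/\gamma)^{N^C}\max_{|t|\le N^C}|F(t)+F'(t)|.\tag{9}$$

**Proof.** Consider the following property of the pair $(\mathcal A,\mathcal A')$: for all $N\ge2$, $F\in\mathcal E(\mathcal A,N)$ and $a'\in\mathcal A'$,
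$$\max_{0\le t\le N^C}|e^{a't^2}F(t)-1|\ge(\gamma/2)^{N^C}.\tag{10}$$

*Step 1: (10) implies (9).* For $\beta>0$, put
$$D_\beta H(t)=\frac{H(t+1)-\beta H(t)}{1+\beta}.$$
Write $R=N^C$ and $\rho=(\gamma/2)^R$ for the quantities in (10). We claim that every $H\in\mathcal E(\mathcal A-a',N)$ satisfies
$$|H(0)|\le(2R/\rho)\max_{|t|\le R}|D_\beta H(t)|.\tag{11}$$

We may assume that $H(0)=1$. Denote the maximum in (11) by $m$. If $\beta\ge1$, then for $0\le t<R$,
$$|\beta^{-t-1}H(t+1)-\beta^{-t}H(t)|\le(1+\beta)\beta^{-t-1}m\le2m.$$
Hence $|\beta^{-t}H(t)-1|\le2Rm$ on $\{0,\dots,R\}$, and (10) gives $2Rm\ge\rho$. If $\beta<1$, apply this argument to $\widetilde H(t)=H(-t)$, using $D_{1/\beta}\widetilde H(t)=-D_\beta H(-t-1)$. This proves (11). By translation, the same bound holds around every integer.

We now use induction on $|\mathcal A'|$, the empty case being trivial. Choose $a'\in\mathcal A'$, and let $\beta_1,\dots,\beta_N$ include the bases in the $a'$ term of $F'$. The operator
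$$\mathcal DF=e^{-a't^2}D_{\beta_N}\cdots D_{\beta_1}(e^{a't^2}F)$$
annihilates that term. A product of at most $N$ operators $D_\beta$ is a combination of at most $N+1$ translations. It therefore raises the number of exponentials in each term to at most $N(N+1)\le N^3$. In particular,
$$\mathcal DF\in\mathcal E(\mathcal A,N^3),\qquad\mathcal DF'\in\mathcal E(\mathcal A'\setminus\{a'\},N^3).$$

Apply (11) $N$ times, with $N^3$ in place of $N$, and then apply the induction hypothesis to translates of $\mathcal DF$ and $\mathcal DF'$. For suitable $C_1$ and $C_2$, this gives
$$|F(0)|\le(2/\gamma)^{N^{C_1}}\max_{|t|\le N^{C_1}}|\mathcal DF(t)|\le(2/\gamma)^{N^{C_2}}\max_{|t|\le N^{C_2}}|\mathcal D(F+F')(t)|.$$
Here the factors $e^{\pm a't^2}$ are absorbed because $|t|$ is bounded by a power of $N$. The two coefficients of each $D_\beta$ have absolute values summing to one, so (9) follows after enlarging the constant again. There are at most $r$ induction steps.

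*Step 2: (10) holds when $\mathcal A=\{a\}$.* Put $\sigma=a-a'$, so that $\gamma\le|\sigma|\le4$. Suppose that $|e^{-\sigma t^2}g_a(t)-1|\le\rho'$ for $0\le t\le2N$. The Hankel matrix $\{g_a(u+v)\}_{u,v=0}^N$ has rank at most $N$. Multiplying its $(u,v)$ entry by $e^{-\sigma u^2-\sigma v^2}$ gives a singular matrix with entries $e^{2\sigma uv}(1+\rho_{uv})$, where $|\rho_{uv}|\le\rho'$.

The matrix $\boldsymbol V=(e^{2\sigma uv})$ is a Vandermonde matrix whose nodes $e^{2\sigma u}$ are at least $\gamma e^{-8N}$ apart. Thus
$$|\det\boldsymbol V|\ge(\gamma e^{-8N})^{N^2},\qquad\|\boldsymbol V\|_2\le(N+1)e^{8N^2}.$$
Its smallest singular value is at least $|\det\boldsymbol V|/\|\boldsymbol V\|_2^N\ge(\gamma/2)^{N^C}$. The singular matrix above is within $\rho'(N+1)e^{8N^2}$ of $\boldsymbol V$ in spectral norm, and (10) follows.

*Step 3: (10) holds in general.* By Steps 1 and 2, inequality (9) holds for the pair $(\{a'\},\mathcal A)$, with some window $R=N^C$. Apply it around the point $t=R$ to the functions $e^{-a't^2}$ and $-F$. This gives
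$$e^{-2R^2}\le(2/\gamma)^Re^{8R^2}\max_{0\le t\le2R}|1-e^{a't^2}F(t)|,$$
which implies (10) with a larger constant. Step 1 now completes the proof. $\square$

**Lemma 2.** *Consider a template with $B=1$. Let $e=\{j,\ell\}$ be an edge of $G$, or let $j=\ell$. Give each member of $\mathcal W_{j\ell}$ a sign, so that members of opposite signs differ by at least $\gamma\in(0,1]$, and let $z_e$ be the sign given to $\omega_{j\ell}$. Then there are a vector $\boldsymbol v_e$ supported on $e$, an integer $t_0\le C^d$, and Borel functions $c_{e,t}$ depending only on $\boldsymbol x_{\operatorname{nb}(e)}$, such that*
$$\sum_t\sup_{\boldsymbol x}|c_{e,t}(\boldsymbol x)|\le(2/\gamma)^{C^d}$$
*and (4) holds for every $\boldsymbol x$ and every Gaussian density whose rules at $j$ and $\ell$ conform. The constant $C$ depends only on $q$.*

**Proof.** First let $j\ne\ell$, and let $\boldsymbol v$ have entries $1$ and $s$ at $j$ and $\ell$, where $0<s\le1$. The coefficient of $-t^2$ in (3) is
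$$a=\omega_{jj}/2+s\omega_{j\ell}+s^2\omega_{\ell\ell}/2\in[-2,2].$$
For two triples $(\omega_{jj},\omega_{j\ell},\omega_{\ell\ell})$ with opposite signs, the difference of the values of $a$ is a polynomial in $s$ of degree at most two. Its linear coefficient has modulus at least $\gamma$.

Take the grid $\{1/M,2/M,\dots,1\}$ with $M=2q^6+1$. By Lagrange interpolation, there is $c=c(q)\in(0,1/2]$ such that this polynomial has modulus below $c\gamma$ at no more than two grid points. There are at most $q^6$ pairs of triples, so some grid point separates all pairs of opposite signs by $c\gamma$. Use it to define $\boldsymbol v_e$. When $j=\ell$, the $j$th unit vector gives the same separation.

Index by $\iota$ all choices of the rules at $j$ and $\ell$ from the lists. There are at most $N=q^{6d+6}$ choices. By (3), the system (4) is $\boldsymbol W\boldsymbol c=\boldsymbol z$, where $W_{\iota t}=e^{-a_\iota t^2}\beta_\iota(\boldsymbol x)^t$ and $\beta_\iota(\boldsymbol x)>0$ depends only on $\boldsymbol x_{\operatorname{nb}(e)}$.

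Apply Lemma 1 with $r=q^3$ to each of the two sign classes in turn. With $t_0=N^C$ and $\Gamma_1=2\{2/(c\gamma)\}^{N^C}$, we obtain
$$|\boldsymbol u^\top\boldsymbol z|\le\Gamma_1\|\boldsymbol W^\top\boldsymbol u\|_2\quad\text{for all }\boldsymbol u.$$
Hence $\boldsymbol z$ is orthogonal to the kernel of $\boldsymbol W^\top$, and the system is solvable. Its minimum-norm solution has the form $\boldsymbol c=\boldsymbol W^\top\boldsymbol u$, so $\|\boldsymbol c\|_2^2=\boldsymbol u^\top\boldsymbol z\le\Gamma_1\|\boldsymbol c\|_2$. This solution is given by the Moore–Penrose inverse and is therefore Borel in $\boldsymbol x$. Finally, $(2t_0+1)\Gamma_1\le(2/\gamma)^{C^d}$ for a larger $C$. $\square$

**Proof of Theorem 1.** Replacing $\boldsymbol x$ by $\sqrt B\boldsymbol x$ reduces the problem to a template with bound $1$ and minimal strength $\kappa/B$. Lemma 2 then gives (6) and
$$\|T_e\psi\|_\infty\le\Gamma\|\psi\|_\infty,\qquad\Gamma=(2B/\kappa)^{C^d}.$$

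Say that $e$ and $e'$ *interact* if $e$ meets $\operatorname{nb}(e')$. This relation is symmetric, and each edge interacts with at most $2d(d-1)+1$ edges, itself included. Put $\Delta=2d^2$, and take any $\eta>0$ with
$$\eta\Gamma\le(6\Delta^22^\Delta)^{-1}.\tag{12}$$
The value stated in the theorem satisfies (12) when its constant is large enough.

The function $\psi_S$ depends only on the coordinates in $\bigcup_{e\in S}\operatorname{nb}(e)$, and $T_e$ shifts only the coordinates in $e$. If $e$ interacts with no member of $S$, it follows that $T_e(\psi_S\psi)=\psi_ST_e\psi$. By induction, removing the first edge at each step,
$$\psi_{S\cup S'}=\psi_S\psi_{S'}\quad\text{whenever no member of }S\text{ interacts with a member of }S'.$$

Fix $\boldsymbol x$ and $\boldsymbol y$. For complex $\zeta$, define
$$b_S=\psi_S(\boldsymbol x)\prod_{e\in S}(\eta y_e),\qquad Z_U(\zeta)=\sum_{S\subset U}\zeta^{|S|}b_S.$$
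Then $|b_S|\le(\eta\Gamma)^{|S|}$. We show by induction on $|U|$ that, for $|\zeta|\le2$ and $e\in U$,
$$Z_U\ne0,\qquad|Z_U/Z_{U\setminus\{e\}}-1|\le1/2.\tag{13}$$

We have $Z_\emptyset=1$. Let $S^+$ be the set of edges interacting with a member of $S$. Group the subsets of $U$ that contain $e$ according to the connected component of $e$ under interaction. The factorization above gives
$$\frac{Z_U}{Z_{U\setminus\{e\}}}=1+\sum_{\substack{e\in S\subset U\\S\text{ connected}}}\zeta^{|S|}b_S\,\frac{Z_{U\setminus S^+}}{Z_{U\setminus\{e\}}}.\tag{14}$$
The last ratio is a product of at most $\Delta|S|$ reciprocals of ratios covered by the induction hypothesis. Its modulus is therefore at most $2^{\Delta|S|}$.

There are at most $\Delta^{2r}$ connected sets of size $r$ containing $e$, since each is traced by a walk around a spanning tree. By (12), the sum in (14) has modulus at most
$$\sum_{r\ge1}(2\eta\Gamma\Delta^22^\Delta)^r\le\sum_{r\ge1}3^{-r}=1/2.$$
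This proves (13).

At $\zeta=1$, all ratios in (13) are real and positive. Hence $\mathcal M_U=2^{-|U|}Z_U(1)>0$. Summing (7) over $\boldsymbol y$ removes every term except $S=\emptyset$, which proves (i). By (6),
$$E_f\mathcal M_U(\boldsymbol y\mid\boldsymbol x)=2^{-|U|}\sum_{S\subset U}\prod_{e\in S}(\eta y_ez_e)=\prod_{e\in U}\frac{1+\eta y_ez_e}2,$$
which proves (ii).

For (iii), the marginal of $\mathcal M_U$ on $U'\subset U$ is $\mathcal M_{U'}$. Each conditional probability in sequential sampling is thus one half of a ratio in (13), evaluated at $\zeta=1$. This ratio is holomorphic and bounded by $3/2$ for $|\zeta|\le2$. By Cauchy's estimate, its Taylor polynomial of order $m$ gives the conditional probability within $2^{-m}$.

The Taylor polynomial is computed recursively from (14). Only sets of size $r\le m$ contribute. For each such set, $b_S$ is computed from (5) in $C^r$ operations, and at most $\Delta r$ further ratios are needed, each to order $m-r$. The cost therefore satisfies
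$$J(m)\le\sum_{r=1}^mC^r\{m^C+J(m-r)\},$$
with constants depending on $d$ and $q$. Hence $J(m)$ grows at most exponentially in $m$. Taking $m=\lceil\log_2(|U|/\xi)\rceil$ proves (iii). $\square$

Two features of this proof are used below. First, only the rules at the endpoints of $U$ need to conform. Second, we may append one further sign $z_0$ of the kind in Lemma 2, with its own operator bound $\Gamma_0$ and signal level $\eta_0$, provided that $\eta_0\Gamma_0$ also satisfies (12). Each element still interacts with at most $\Delta$ elements, and the output law acquires the factor $(1+\eta_0y_0z_0)/2$.

**Proof of Theorem 2.** For (i), put $M=dp/2$ and $D=\lfloor2^{d/2-1}\rfloor$. Let $\phi$ be the standard normal density on $\mathbb R^p$, and let $u_{\boldsymbol A}=\kappa\boldsymbol x^\top\boldsymbol A\boldsymbol x/2$. The density associated with $\boldsymbol A$ is
$$f_{\boldsymbol A}=\det(\boldsymbol I+\kappa\boldsymbol A)^{1/2}\,\phi\,e^{-u_{\boldsymbol A}}.$$
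The $2^M$ polynomials $\sum_{r<D}(-u_{\boldsymbol A})^r/r!$ lie in a space of dimension at most $(2D-1)^p<2^M$. Some nontrivial combination of them, with coefficients $\tilde\nu_{\boldsymbol A}$, therefore vanishes. Put $\nu_{\boldsymbol A}=\tilde\nu_{\boldsymbol A}\det(\boldsymbol I+\kappa\boldsymbol A)^{-1/2}$. Hadamard's inequality gives $\|\tilde\nu\|_1\le\|\nu\|_1$.

Let $s=2p\kappa\le\sqrt\kappa$. The Taylor remainder of $e^{-u}$ is at most $s^De^{|u|/s}$ in modulus. The matrix $\boldsymbol A/(2p)$ has trace zero and Frobenius norm at most $1/2$. Since $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$,
$$\int e^{\pm u_{\boldsymbol A}/s}\phi=\det\{\boldsymbol I\mp\boldsymbol A/(2p)\}^{-1/2}\le e^{1/8}.$$
It follows that $\|\sum_{\boldsymbol A}\nu_{\boldsymbol A}f_{\boldsymbol A}\|_1\le3\kappa^{D/2}\|\nu\|_1$.

A Markov kernel does not increase the $L^1$ norm of a signed measure. The channel (2) is the $M$-fold tensor power of a $2\times2$ matrix whose inverse has $\ell_1$ operator norm $1/\eta$. Consequently,
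$$\eta^M\|\nu\|_1\le3\kappa^{D/2}\|\nu\|_1.$$
Since $M\ge3$, this proves (i).

For (ii), the probability of the output $y=1$ is the expectation of a bounded function. It is real analytic in $\omega_{12}\in(-1,1)$. If it equals $(1+\eta)/2$ on $[\kappa,1/2]$, it has the same value at zero, which forces $\eta=0$. $\square$

**Proof of Theorem 3.** Fix $j$. If a Gaussian density has rule $\theta$ at node $j$, integration by parts gives $E_f(\mathcal L_\theta u)=0$ for every polynomial $u$. Applying this to a product $Pu$ gives
$$E_f(P\,\mathcal L_{\theta'}u)=E_f\{u\,(\partial_j+\lambda_{\theta'}-\lambda_\theta)P\}.$$
By iteration,
$$E_f(\mathcal L_{\Theta,\Theta'}u)=E_f(uP_\theta),\qquad P_\theta=\mathcal B_{2Q}^{2^{2Q-1}}\cdots\mathcal B_2^2\,\mathcal B_1\,1,\tag{15}$$
where $\mathcal B_i=\partial_j+\lambda_{\theta_i}-\lambda_\theta$. The degree of $P_\theta$ is less than $L$.

We claim that $P_\theta=0$ if and only if $\theta$ is one of the $\theta_i$. Before the $i$th factor is applied, the degree is less than $2^{i-1}$. If $\theta_i=\theta$, this factor is $\partial_j^{2^{i-1}}$ and gives zero. If $\theta_i\neq\theta$, then $\mathcal B_i$ is injective, because multiplication by a nonzero polynomial does not lower the degree and differentiation does. This proves the claim.

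By Assumption 1, all monomials of degree at most $2L$ have bounded variance. With $C\tau^{-2}\ln(p/\delta)$ subjects, medians of means estimate all their expectations within $\tau$, with probability at least $1-\delta$. We work on this event. The polynomial $\mathcal L_{\Theta,\Theta'}u$ has a bounded number of coefficients, which are bounded and Lipschitz in $(\Theta,\Theta')$. By (15), the true tuple of rules, rounded to the grid, is accepted when $C_0$ is a large enough constant.

Now let $\Theta$ be any accepted candidate, and let $V$ be the union of its support and $\operatorname{nb}(j)$, so that $|V|\le2d+2$. List the true rules as $\theta_1^0,\dots,\theta_Q^0$, with probabilities $w_a$. Let $m_a$ be conditional expectation given rule $\theta_a^0$, restricted to polynomials in $\boldsymbol x_V$ of degree at most $2L$. If there are fewer than $Q$ rules, repeat one with weight zero. These linear functionals satisfy:

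- $|m_a(u)|\le C$ for every monomial $u$;
- $m_a(u^2)\ge c\|u\|^2$ when $\deg u\le L$, where $\|u\|$ is the Euclidean norm of the coefficients;
- $m_a(\mathcal L_{\theta_a^0}u)=0$ when $\deg u<2L$.

The second property holds uniformly over the compact family of Gaussian marginals allowed by Assumption 1, and it is preserved by averaging.

Regard $\{\Theta,(\theta_a^0,w_a,m_a)_{a\le Q}\}$ as a variable. Impose the three properties above, the bounds and supports of the rules, and the condition that $(w_a)$ is a probability vector. This defines a compact semialgebraic set. Up to relabeling of nodes, only a bounded number of such sets arise. On each, define the continuous semialgebraic functions
$$\Phi=\max_{\Theta',u}\Big|\sum_aw_a\,m_a(\mathcal L_{\Theta,\Theta'}u)\Big|,\qquad\Psi=\max_aw_a\operatorname{dist}(\theta_a^0,\Theta).$$
Here $\Theta'$ ranges over all candidates supported on $\operatorname{nb}(j)$, and $u$ over monomials in $\boldsymbol x_V$ of degree at most $L$.

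If $\Phi=0$, then $\Psi=0$. Otherwise, some rule $\theta$ of positive weight is absent from $\Theta$. Choose $\Theta'$ to contain all the other true rules but not $\theta$. The derivation of (15) uses only the third property, so it applies to each $m_a$. By linearity we may take $u=P_\theta\ne0$, which gives the contradiction
$$0=\sum_{a:\,\theta_a^0=\theta}w_a\,m_a(P_\theta^2)>0.$$

The Łojasiewicz inequality [4, Corollary 2.6.7] states that continuous semialgebraic functions on a compact semialgebraic set with $\Phi^{-1}(0)\subset\Psi^{-1}(0)$ satisfy $|\Psi|^{C_1}\le C|\Phi|$ for some $C_1$ and $C$. Acceptance and the Lipschitz bound give $\Phi\le C\tau$. Thus every true rule is within $\varepsilon_1=C\tau^{1/C_1}/w$ of every accepted tuple.

The selection criterion of the rounded true tuple is consequently at most $\varepsilon_1+\tau$. The same bound holds for the selected tuple, so each selected rule is within $\varepsilon_1+2\tau$ of a true rule. For any $\varepsilon_0\le1/2$, the choice $\tau=(w\varepsilon_0)^C$ therefore makes the Hausdorff distance between selected and true rules at most $\varepsilon_0$ at every node. If $\varepsilon_0<\kappa/4$, then $\widehat G=G$, and the estimated lists form a template with parameters $(d,Q,\kappa/2,B)$. Let $\eta$ be the value that Theorem 1 gives for these parameters.

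Finally, take a density $f$ in the population and a vertex set $V_0$. Replace each $\omega_{j\ell}$ with an index in $V_0$, and each $h_j$ with $j\in V_0$, by the nearest member of its estimated list. Entries outside $G$ and the diagonal remain zero. This preserves symmetry and the network, and it changes at most $C|V_0|$ numbers, each by at most $\varepsilon_0$.

If $(d+1)\varepsilon_0\le1/(2B)$, the new matrix $\widetilde{\boldsymbol\Omega}$ has eigenvalues in $[1/(2B),2B]$. Let $\tilde f$ be the resulting density, and put $\boldsymbol g=(\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega)\boldsymbol\mu+\boldsymbol h-\widetilde{\boldsymbol h}$. Then
$$2\operatorname{KL}(f\|\tilde f)=\operatorname{tr}(\widetilde{\boldsymbol\Omega}\boldsymbol\Omega^{-1})-p-\ln\det(\widetilde{\boldsymbol\Omega}\boldsymbol\Omega^{-1})+\boldsymbol g^\top\widetilde{\boldsymbol\Omega}^{-1}\boldsymbol g\le C|V_0|\varepsilon_0^2.$$
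Pinsker's inequality gives
$$\operatorname{TV}(f,\tilde f)\le C\varepsilon_0\sqrt{|V_0|}.\tag{16}$$
When $V_0$ is the set of endpoints of $U$, the estimated kernel is exact for $\tilde f$. A kernel does not increase TV distance, so taking $\varepsilon_0$ to be a small constant multiple of $\varepsilon$ completes the proof. $\square$

**Proof of Theorem 4.** We use the following result of De, Saks and Tang [7, Theorem 1.1]. Fix $\eta>0$, let $\nu$ be a distribution on $\{-1,1\}^m$ with at most $k$ atoms, and let $\alpha\le1/2$. From independent $\eta$-noisy copies of draws from $\nu$, one can compute $\hat\nu$ with $\|\hat\nu-\nu\|_\infty\le\alpha$, with probability at least $0.9$. The number of copies and the running time are at most $(km/\alpha)^C$, where $C$ depends only on $\eta$.

By Lemma 2, a further sign with gap $\varepsilon/(2Q)$ can be appended to the kernel at a level $\eta_0=\varepsilon^C\le\min(\eta,\varepsilon)$. Put $\alpha=w\eta_0/3$, and use $\lceil2/w\rceil$ as the bound on $k$ and $m$. Each batch then needs $n_0\le(w\varepsilon)^{-C}$ subjects.

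Take $\varepsilon_0$ in the proof of Theorem 3 and $\xi$ in Theorem 1(iii) to be sufficiently large powers of $w\varepsilon$, and condition on the success of Step 1. By (16), the copies in one batch, on at most $\lceil2/w\rceil$ coordinates, are jointly within TV distance $0.1$ of exact copies. Each batch therefore succeeds with probability at least $0.8$. Medians over $C\ln(p/\delta)$ batches estimate the law on any fixed set of coordinates within $\alpha$, with failure probability at most $\delta/(C'p)$ for any prescribed constant $C'$. Since $\alpha\le w/3$, thresholding at $w/2$ identifies the patterns of $\boldsymbol z_U$ exactly.

Consider a run without errors. Each addition to $U$ increases the number of patterns, so $|U|\le K-1$. If an edge is not added, its sign is a function of the signs already in $U$. At the end of the first scan, $\boldsymbol z_U$ therefore determines the whole network, and the second scan recovers it. The estimated probability of each pattern is within $\alpha\le\varepsilon$ of the proportion of its network. This gives (i).

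For (ii), sort each list $\widehat{\mathcal W}_{j\ell}$ and cut it at every gap of length at least $\varepsilon/(2Q)$. Each resulting block has diameter at most $\varepsilon/2$. For a given cut, let $z_0(k)$ indicate the side containing the list member nearest to $\omega_{k,j\ell}$, and append this sign to $U$.

The exact output is an $\eta$-noisy copy of $(\boldsymbol z_U,z_0')$, where $z_0'$ is a random sign with mean $(\eta_0/\eta)z_0(k)$ in subgroup $k$. The law $\nu$ of this vector has at most $2K$ atoms. Since the networks are distinct,
$$\nu\{\boldsymbol z_U(k),1\}-\nu\{\boldsymbol z_U(k),-1\}=\pi_k(\eta_0/\eta)\,z_0(k).$$
This difference has modulus at least $3\alpha$, so its sign is estimated correctly. The cuts determine the block, and every member of that block is within $\varepsilon/2+\varepsilon_0\le\varepsilon$ of $\omega_{k,j\ell}$.

Given Step 1, a run without errors examines a deterministic sequence of at most $Cp$ sets of coordinates. A union bound over this sequence shows that the actual run coincides with it, even though the same batches are reused. Allocating failure probability $\delta/2$ to each part of the sample gives the stated probability and sample size. The grid search, the sampler and the algorithm of [7] all run in polynomial time. $\square$

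**Proof of Theorem 5.** Let $f_c$ be the centered bivariate Gaussian density with unit diagonal precision entries and off-diagonal entry $c$. Since $\operatorname{KL}(f_0\|f_\kappa)=-\ln(1-\kappa^2)/2\le\kappa^2$, we have $\operatorname{TV}(f_0,f_\kappa)\le\kappa$.

For $\boldsymbol s\in\{0,1\}^r$, consider the product density $\bigotimes_{a=1}^rf_{\kappa s_a}$. Let $P_0$ and $P_1$ be the uniform mixtures over vectors $\boldsymbol s$ of even and odd weight. Both populations satisfy the assumptions, and they have no network in common. Moreover,
$$P_0-P_1=2^{1-r}(f_0-f_\kappa)^{\otimes r},$$
so $\operatorname{TV}(P_0,P_1)\le\kappa^r$. A procedure that succeeds with probability at least $2/3$ under both requires $n\kappa^r\ge1/3$. Since $\kappa^{-r}\ge K^{\log_2(1/\kappa)}$, the result follows. $\square$

## References

[1] A. Anandkumar, D. Hsu, F. Huang, S.M. Kakade, Learning high-dimensional mixtures of graphical models, 2012, arXiv:1203.0697.

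[2] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

[3] D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953) 265–272.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[5] J. Chang, E.D. Kolaczyk, Q. Yao, Estimation of subgraph densities in noisy networks, J. Amer. Statist. Assoc. 117 (2022) 361–374.

[6] P. Danaher, P. Wang, D.M. Witten, The joint graphical lasso for inverse covariance estimation across multiple classes, J. R. Stat. Soc. Ser. B 76 (2014) 373–397.

[7] A. De, M. Saks, S. Tang, Noisy population recovery in polynomial time, in: Proc. FOCS, 2016, arXiv:1602.07616.

[8] R.L. Dobrushin, Estimates of semi-invariants for the Ising model at low temperatures, Amer. Math. Soc. Transl. Ser. 2 177 (1996) 59–81.

[9] J. Friedman, T. Hastie, R. Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008) 432–441.

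[10] C. Gao, Y. Zhu, X. Shen, W. Pan, Estimation of multiple networks in Gaussian mixture models, Electron. J. Stat. 10 (2016) 1133–1154.

[11] B. Hao, W.W. Sun, Y. Liu, G. Cheng, Simultaneous clustering and estimation of heterogeneous graphical models, J. Mach. Learn. Res. 18 (2018) 1–58.

[12] M. Hardt, E. Price, Tight bounds for learning a mixture of two Gaussians, in: Proc. STOC, 2015, arXiv:1404.4997.

[13] R. Kotecký, D. Preiss, Cluster expansion for abstract polymer models, Comm. Math. Phys. 103 (1986) 491–498.

[14] C.M. Le, K. Levin, E. Levina, Estimating a network from multiple noisy realizations, Electron. J. Stat. 12 (2018) 4697–4740.

[15] A. Liu, A. Moitra, Settling the robust learnability of mixtures of Gaussians, in: Proc. STOC, 2021.

[16] M. Lou, G. Bresler, A. Pananjady, Computationally efficient reductions between some statistical models, 2024, arXiv:2402.07717.

[17] S. Lovett, J. Zhang, Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions, in: Proc. STOC, 2015.

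[18] N. Meinshausen, P. Bühlmann, High-dimensional graphs and variable selection with the lasso, Ann. Statist. 34 (2006) 1436–1462.

[19] A. Moitra, G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, in: Proc. FOCS, 2010, arXiv:1004.4223.

[20] X. Qin, J. Hu, S. Ma, M. Wu, Estimation of multiple networks with common structures in heterogeneous subgroups, J. Multivariate Anal. 202 (2024) 105298.

[21] M. Ren, S. Zhang, Q. Zhang, S. Ma, Gaussian graphical model-based heterogeneity analysis via penalized fusion, Biometrics 78 (2022) 524–535.
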